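# A Critical Coupling Strength for Nonlinear Multimodal Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multimodal diffusion model with relaxation rate $\beta$ and a constant linear coupling, the common and difference modes commit to a class at different times, while the onset of memorization hardly moves. We determine how much of this picture holds for an arbitrary nonlinear, time dependent coupling with Lipschitz constant $g<\beta$, acting on any number of modalities. The answer changes at $g=\beta/3$. Up to this value, and under the variance condition already used for the linear model, every speciation time lies between those of the linear difference and common modes, up to a dimension free constant. Above it, nonlinear couplings can make the speciation time negligible on the scale of the linear ones, and the largest synchronization gap doubles discontinuously. We also prove that collapse is a sharp transition for all these couplings. For couplings that act only across modalities, explicit bounds show that the collapse time moves by $O(g^2)$.

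## 1. Introduction

Diffusion models generate data by reversing a noising process. In high dimension, Biroli et al. [1] found that the reverse process passes through two transitions. At the *speciation time* $t_S$ a trajectory commits to a class. At the *collapse time* $t_C$, a trajectory driven by the exact empirical score commits to one training point.

Albrychiewicz, Franco Valiente and Chen [2] computed both times for two modalities evolving as linearly coupled Ornstein–Uhlenbeck (OU) processes. With a symmetric coupling $g$, the common and difference modes relax at rates $\beta-g$ and $\beta+g$. For Gaussian classes with means $\pm\mu$, their speciation criterion, before it is normalized by the dimension, gives
$$
t_S^{\rm common}=\frac{\log|\mu|}{\beta-g}+O(1),\qquad t_S^{\rm difference}=\frac{\log|\mu|}{\beta+g}+O(1). \tag{1.1}
$$
They call the interval between these times the *synchronization gap*. They also observe numerically that $t_C$ barely depends on $g$. They propose three extensions: coupling schedules, nonlinear couplings such as cross attention, and more than two modalities.

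Lu and Tang [3] extended the two criteria to constant nonreversible linear drifts, and attributed the robustness of $t_C$ to the trace of the drift. The gap has been studied in diffusion transformers in [4]. For the standard OU process, Achilli et al. [5] treat general classes and find that $t_S$ is halved when the classes differ in covariance but not in mean. Hunt, Kamb and Ganguli [6] use random energy model methods to obtain a mutual information criterion for collapse that covers nonlinear channels. For nonlinear forward processes, Brešar and Mijatović [7] bound the mixing time from below under a direction by direction growth condition on the drift. To our knowledge, none of these works determines which speciation and collapse times are possible at a given strength of nonlinear coupling.

In §2 we set up a model that includes all three extensions proposed in [2]. We define the transitions through cloning probabilities, as in the experiments of [1, 2].

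In §3 we treat $g\le\beta/3$. Under a variance condition weaker than the stability bound of [2], the class means never approach each other faster than $e^{-(\beta+g)t}$ (Theorem 1). As a result, the two times in (1.1) are the extreme speciation times over all couplings of strength $g$. The main step is to join the two classes by a family of diffusions whose means are held on a straight line.

In §4 we show that $\beta/3$ is the exact threshold. For any larger $g$, every value in $[0,1/(\beta-g)]$ occurs as a limit of $t_S/\log|\mu|$ (Theorem 2). Hence, in high dimension,
$$
\frac{\text{largest synchronization gap}}{\log|\mu|}\longrightarrow
\begin{cases}\dfrac{2g}{\beta^2-g^2}, & 0\le g\le\beta/3,\\[3mm] \dfrac1{\beta-g}, & \beta/3<g<\beta.\end{cases} \tag{1.2}
$$
At the threshold this jumps from $3/(4\beta)$ to $3/(2\beta)$. The constructions are given in Appendices A and B.

In §5 we turn to collapse. In total dimension $D$, it occurs in a window of width $O(D^{-1/2})$ for every coupling. For divergence free couplings we bound $t_C$ from both sides (Theorem 3). At the parameters used for the collapse plots of [2], no such coupling with $g<\beta$ changes $t_C$ by more than $0.7\%$.

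## 2. Theoretical Framework of Nonlinearly Coupled Diffusion Models

We stack all modalities into one vector $Z(t)\in\mathbb R^D$, and allow them to have different dimensions. The forward process is
$$
dZ=b(t,Z)\,dt+\sigma_W\,dW,\qquad b(t,z)=-\beta z+G(t,z). \tag{2.1}
$$
We call $G$ a *coupling of strength $g$* if $\|\nabla G(t,z)\|_{\rm op}\le g$ for all $t$ and $z$. Throughout, $g<\beta$. We take $G$ piecewise continuous in $t$ and smooth in $z$, with $G(t,0)$ and all spatial derivatives of positive order bounded on bounded time intervals. Only $g$ will enter the estimates.

A coupling is *cross modal* if its component in each modality depends only on the other modalities. In that case $\operatorname{div}G=0$. The symmetric model of [2] is the cross modal coupling $G(x,y)=(gy,gx)$ on $\mathbb R^d\times\mathbb R^d$.

The data are $Z(0)=s\mu+\xi$. Here $s=\pm1$ is a uniform class label, and $\xi$ is independent of $s$, is centered, and satisfies the Poincaré inequality $\operatorname{Var}f(\xi)\le\sigma^2\,\mathbb E|\nabla f(\xi)|^2$. We speak of *Gaussian classes* when $\xi\sim\mathcal N(0,\sigma^2I)$. Let $P_t^\pm$ be the laws of $Z(t)$ in the two classes and $P_t$ their average. We write the class means as $m(t)\pm\mu(t)$, so that $\mu(0)=\mu$.

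Set $\lambda_\pm=-\beta\pm g$ and
$$
c_+(t)=\sigma^2e^{2\lambda_+t}+\sigma_W^2\frac{1-e^{2\lambda_+t}}{2(\beta-g)},\qquad c_*=\max\Big\{\sigma^2,\frac{\sigma_W^2}{2(\beta-g)}\Big\},\qquad \gamma=\frac{\sigma_W^2}{2c_*}.
$$
Then $c_+(t)\le c_*$. For a random vector, $\operatorname{Var}$ denotes the sum of the variances of its coordinates.

We need two standard tools. The first is the Bakry–Émery estimate in its time dependent form [8].

**Lemma 1.** *Let $Z(0)$ satisfy the Poincaré inequality with constant $\sigma^2$. Then $Z(t)$ satisfies it with constant $c_+(t)$, and for $r\le t$,*
$$
\operatorname{Var}\mathbb E[f(Z(r))\mid Z(t)]\le e^{-2\gamma(t-r)}\operatorname{Var}f(Z(r)). \tag{2.2}
$$
*If $Z(0)$ is Gaussian with covariance $\sigma^2I$, the density $p$ of $Z(t)$ also satisfies $\mathrm{KL}(q\|p)\le\frac12c_+(t)\int|\nabla\log(q/p)|^2q$ for all densities $q$.*

*Proof.* Let $f_r(z)=\mathbb E[f(Z(t))\mid Z(r)=z]$. The Jacobian of the flow from $r$ to $t$ has norm at most $e^{\lambda_+(t-r)}$, so
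$$
|\nabla f_r(z)|\le e^{\lambda_+(t-r)}\,\mathbb E\big[|\nabla f(Z(t))|\;\big|\;Z(r)=z\big].
$$
Itô's formula gives $\frac{d}{dr}\operatorname{Var}f_r(Z(r))=\sigma_W^2\mathbb E|\nabla f_r(Z(r))|^2$. Integrating over $[0,t]$ proves the first claim. By that claim, the derivative is at least $2\gamma\operatorname{Var}f_r(Z(r))$. Thus $f\mapsto f_r$ has norm at most $e^{-\gamma(t-r)}$ on centered functions, and (2.2) is the same bound for its adjoint. For the last claim, take $f>0$ and integrate $\frac d{dr}\operatorname{Ent}f_r(Z(r))=\frac12\sigma_W^2\mathbb E[|\nabla f_r|^2/f_r]$, using the gradient bound, Cauchy–Schwarz and the Gaussian logarithmic Sobolev inequality. ∎

The second tool combines Bismut's formula with its integration by parts counterpart [9].

**Lemma 2.** *Let $Z(0)=x$, let $\nu$ be a deterministic $C^1$ function, and let $e$ be a unit vector. For $f\in C_b^1$,*
$$
\nu(t)\,\mathbb E[e\cdot\nabla f(Z(t))]-\nu(0)\,e\cdot\nabla_x\mathbb Ef(Z(t))=\mathbb E[f(Z(t))N_e],
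$$
*where $N_e=\sigma_W^{-1}\int_0^t(\nu'e-\nu\,\nabla b\,e)\cdot dW$.*

*Proof.* The process $Z+\varepsilon\nu e$ starts at $x+\varepsilon\nu(0)e$ and solves (2.1) with the bounded extra drift $\varepsilon\nu'e+b(Z)-b(Z+\varepsilon\nu e)$. The Girsanov density that removes this drift is $1-\varepsilon N_e+o(\varepsilon)$ in $L^2$. Differentiate at $\varepsilon=0$. ∎

We now define the speciation time. Two clones of a population reverse trajectory, made at time $t$, end in classes drawn independently from the posterior of $s$. Their baseline corrected agreement, as used in [2], is
$$
\phi^{\rm ex}(t)=\mathbb E\big[\mathbb E[s\mid Z(t)]^2\big].
$$
This function is nonincreasing. We fix $\phi^\star\in(0,1)$ and set $t_S=\sup\{t:\phi^{\rm ex}(t)\ge\phi^\star\}$, with $\sup\emptyset=0$.

By Cauchy–Schwarz, $\phi^{\rm ex}(t)\ge(\mathbb E[sf])^2/\mathbb Ef^2$ for every function $f$ of $Z(t)$. Taking $f=\mu(t)\cdot(Z(t)-m(t))$ and applying Lemma 1 in each class, we get
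$$
\phi^{\rm ex}(t)\ge\frac{|\mu(t)|^2}{|\mu(t)|^2+c_*}. \tag{2.3}
$$

In the other direction, $\phi^{\rm ex}(t)\le\mathbb E|\mathbb E[s\mid Z(t)]|=\mathrm{TV}(P_t^+,P_t^-)$. Apply Lemma 2 on an interval of length $1/\beta$, with $\nu$ falling linearly from $1$ to $0$. Since $\|\nabla b\|_{\rm op}\le2\beta$, the transition operator over that interval maps functions bounded by $1$ to functions with Lipschitz constant at most $3\sqrt\beta/\sigma_W$. With $\mathcal W_1$ the Wasserstein distance, this gives
$$
\phi^{\rm ex}(t+1/\beta)\le\frac{3\sqrt\beta}{2\sigma_W}\,\mathcal W_1(P_t^+,P_t^-). \tag{2.4}
$$
Driving both classes with the same $\xi$ and $W$ shows that $2|\mu(t)|\le\mathcal W_1(P_t^+,P_t^-)\le2e^{\lambda_+t}|\mu|$. Therefore, for every $g<\beta$ and $|\mu|\ge1$,
$$
t_S\le\frac{\log|\mu|}{\beta-g}+C, \tag{2.5}
$$
where $C$ does not depend on $D$, $\mu$ or $G$.

Next we describe collapse. Draw labelled training points $z_1,\dots,z_n$ independently from $P_0$, with $n=e^{\alpha D}$ up to rounding and $\alpha>0$ fixed. Let $K_t(y|x)$ be the transition density of (2.1). The exact time reversal of the empirical forward process, when at $y$ at time $t$, ends at $z_j$ with probability
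$$
w_j(y)=\frac{K_t(y|z_j)}{\sum_kK_t(y|z_k)}.
$$
Start the forward process at $z_1$ and define
$$
\psi_s(t)=\mathbb E[w_1(Z(t))\mid z_1\text{ has label }s].
$$
This is the probability that a clone made at time $t$ ends at the same training point as its parent, given the parent's final class. For a uniformly chosen starting point it equals $2\,\mathbb E\sum_jw_j(Z(t))^2$, with the sum taken over points of label $s$. The weights are then reverse martingales, so $\psi_s$ is nonincreasing.

## 3. The Weak Coupling Regime

We now look for a lower bound on $|\mu(t)|$. Two trajectories driven by the same noise stay at distance at least $2e^{\lambda_-t}|\mu|$. This alone does not separate their laws, because a nonlinear coupling turns the displacement in a random direction. We will show that the noise erases the random part of the displacement fast enough when
$$
g\le\frac\beta3,\qquad 4g\sigma^2\le\sigma_W^2. \tag{3.1}
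$$
These two conditions say exactly that $\gamma\ge2g$. Given the first, the second follows from the stability bound $\sigma^2<\sigma_W^2/(\beta+g)$ of [2].

We begin by interpolating between the classes. For $\theta\in[-1,1]$, let $Z^\theta=m(t)+\theta\mu(t)+\xi^\theta$, where $\xi^\theta$ solves the McKean–Vlasov equation
$$
d\xi^\theta=\big[-\beta\xi^\theta+G(t,Z^\theta)-\mathbb EG(t,Z^\theta)\big]dt+\sigma_W\,dW,\qquad \xi^\theta(0)=\xi .
$$
The coefficients are Lipschitz, so the solution exists and is unique. It has three properties.

- We have $\mathbb E\xi^\theta=0$, so the means of the $Z^\theta$ lie on a segment.
- By uniqueness, $Z^{\pm1}$ are the forward processes of the two classes.
- Each $Z^\theta$ solves (2.1) with a deterministic function of time added to $G$. It is therefore Markov, and Lemma 1 applies to it.

The noise cancels in $\xi^\theta-\xi^{\theta'}$, and $G$ has bounded first and second derivatives. By Gronwall's inequality, the difference quotients in $\theta$ are bounded and converge uniformly on the probability space. Their limit $V=\partial_\theta\xi^\theta$ is centered and satisfies
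$$
V'=-\beta V+U-\mathbb EU,\qquad V(0)=0,\qquad U=\nabla G(t,Z^\theta)\,(\mu(t)+V). \tag{3.2}
$$
Write $\langle\cdot\rangle=\frac12\int_{-1}^1\cdot\;d\theta$. Since $U=\partial_\theta G(t,Z^\theta)$, the class means obey
$$
\mu'(t)=-\beta\mu(t)+\langle\mathbb EU\rangle. \tag{3.3}
$$

Only the part of $V$ that can be predicted from the current state affects the laws. Put $\bar V=\mathbb E[V(t)\mid Z^\theta(t)]$ and
$$
\bar U=\mathbb E[U(t)\mid Z^\theta(t)]=\nabla G(t,Z^\theta)\,(\mu(t)+\bar V).
$$
As $\bar V$ is centered,
$$
|\mathbb EU|^2+\operatorname{Var}\bar U=\mathbb E|\bar U|^2\le g^2\big(|\mu(t)|^2+\mathbb E|\bar V|^2\big). \tag{3.4}
$$
For $r\le t$, the Markov property makes $U(r)$ and $Z^\theta(t)$ conditionally independent given $Z^\theta(r)$. Solving (3.2) and conditioning, we find
$$
\bar V(t)=\int_0^te^{-\beta(t-r)}\,\mathbb E\big[\bar U(r)-\mathbb EU(r)\;\big|\;Z^\theta(t)\big]\,dr .
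$$
Now $\bar U(r)$ is a function of $Z^\theta(r)$, so (2.2) applies to each of its coordinates. Define
$$
U_1=\langle|\mathbb EU|^2\rangle^{1/2},\qquad U_2=\langle\operatorname{Var}\bar U\rangle^{1/2},\qquad w(t)=\int_0^te^{-(\beta+\gamma)(t-r)}U_2(r)\,dr .
$$
Minkowski's inequality gives $\langle\mathbb E|\bar V(t)|^2\rangle\le w(t)^2$. Averaging (3.4) over $\theta$ then gives
$$
U_1^2+U_2^2\le g^2\big(|\mu(t)|^2+w^2\big). \tag{3.5}
$$

We are left with two quantities, $|\mu(t)|$ and $w$, whose damping rates differ by $\gamma$. This is the setting of the cone argument for inertial manifolds [10, 11]. Let $H=|\mu(t)|^2-w^2$. By (3.3), (3.5) and Cauchy–Schwarz, for almost every $t$,
$$
\begin{aligned}
H'&\ge-2\beta H+2\gamma w^2-2\big(|\mu(t)|U_1+wU_2\big)\\
&\ge-2\beta H+2\gamma w^2-2g\big(|\mu(t)|^2+w^2\big)\\
&=-2(\beta+g)H+2(\gamma-2g)w^2 .
\end{aligned}
$$
Under (3.1) the last term is nonnegative, and so
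$$
|\mu(t)|^2\ge w(t)^2+e^{2\lambda_-t}|\mu|^2. \tag{3.6}
$$

**Theorem 1.** *Assume (3.1). For every dimension, every coupling of strength $g$ and every $t\ge0$,*
$$
e^{-(\beta+g)t}|\mu|\le|\mu(t)|\le e^{-(\beta-g)t}|\mu|. \tag{3.7}
$$
*If $|\mu|\ge1$, then $t_S$ is within $C$ of the unique time at which $|\mu(t)|=1$, where $C$ depends only on $\beta,\sigma,\sigma_W,\phi^\star$. In particular,*
$$
\frac{\log|\mu|}{\beta+g}-C\le t_S\le\frac{\log|\mu|}{\beta-g}+C. \tag{3.8}
$$
*The difference and common modes of the symmetric linear model attain the two sides of (3.7).*

*Proof.* The lower bound in (3.7) follows from (3.6), and the upper bound was shown in §2. Inequality (3.6) also gives $w\le|\mu(t)|$, which we use twice.

First, (3.3) and (3.5) imply that $\log|\mu(t)|$ decreases at rate at least $\beta-\sqrt2g\ge\beta/2$. Second, for smooth $f$ with $|\nabla f|\le1$,
$$
\partial_\theta\,\mathbb Ef(Z^\theta)=\mathbb E\big[\nabla f(Z^\theta)\cdot(\mu(t)+\bar V)\big].
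$$
Integrating in $\theta$ gives $\mathcal W_1(P_t^+,P_t^-)\le2\sqrt{|\mu(t)|^2+w^2}\le2\sqrt2\,|\mu(t)|$.

By (2.3), $\phi^{\rm ex}\ge\phi^\star$ until a bounded time before $|\mu(t)|$ reaches $1$. By (2.4), $\phi^{\rm ex}<\phi^\star$ a bounded time afterwards. Finally, in the linear model $\mu(t)=e^{\lambda_\pm t}\mu$ on the two eigenspaces. ∎

In this regime speciation is governed by the class means alone, although the noised classes need not be Gaussian. No nonlinearity or schedule can widen the synchronization gap of [2] by more than a constant. It is hypothesized in [2] that the gap grows with the number of modalities. Under (3.1), the largest gap can grow at leading order only if the added modalities increase $g$.

## 4. The Strong Coupling Regime

The value $\beta/3$ has a spectral meaning. Take one coordinate from each of two modalities, and let $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$. In the symmetric linear model, the mean of $v$ relaxes at rate $\beta+g$ and the variance of $u$ relaxes at rate $2(\beta-g)$. These rates agree exactly when $g=\beta/3$.

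At this resonance an arbitrarily weak nonlinearity can move the class information from the mean of $v$ to the variance of $u$. Reversing the sign of the linear coupling then brings the variance of $u$ into resonance with the fourth cumulant of $v$. Each repetition doubles the decay rate. Such cascades through successive modes are a known source of superexponential decay in parabolic equations [12, 13]. Here the cascade must be realized by one drift for both classes, at an arbitrarily small cost in Lipschitz constant.

**Theorem 2.** *Let $\beta/3<g<\beta$. Take Gaussian classes, and let $D=2d\to\infty$ with $|\mu|^2/D$ fixed and positive.*

*(a) The possible limits of $t_S/\log|\mu|$, over all sequences of couplings of strength $g$, form exactly the interval $[0,1/(\beta-g)]$.*

*(b) For two modalities of dimension $d$ and $\mu$ in the difference eigenspace, there is a cross modal coupling of strength $g$ with $t_S\le\log|\mu|/(2\beta)+O(1)$.*

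The upper limit in (a) is (2.5). The rest of (a) is proved in Appendix A, and (b) is proved in Appendix B. Since $2\beta>\beta+g$, part (b) shows that the threshold for (3.8) is $\beta/3$ even among cross modal couplings.

We can now derive (1.2). Define the largest synchronization gap as the supremum of $|t_S(\mu)-t_S(\tilde\mu)|$ over couplings of strength $g$ and vectors $\mu,\tilde\mu$ of a given common norm. We take Gaussian classes scaled as in Theorem 2, and assume (3.1) when $g\le\beta/3$.

The first line of (1.2) is Theorem 1. For the second, (2.5) gives the upper bound. To attain it, split the coordinates into two blocks of comparable even dimension that evolve independently. On the first block, place $\mu$ and use a coupling from Theorem 2(a) with limit $0$. On the second, use the symmetric linear coupling and place $\tilde\mu$ in its common mode.

## 5. The Collapse Time

We now take Gaussian classes and any $g<\beta$. We condition on a class $s$, since a nonlinear coupling may treat the two classes differently. Let $p_t$ be the density of $P_t^s$, and define
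$$
i_t(x,y)=\log\frac{K_t(y|x)}{p_t(y)},\qquad I(t)=\mathbb E\,i_t,\qquad \mathcal F(t)=\mathbb E|\nabla_yi_t|^2,
$$
where functions of $(x,y)$ are evaluated at $(Z(0),Z(t))$. Thus $I(t)$ is the mutual information within the class. The criterion of [1, 6] places collapse at
$$
I(t_C)=\log n. \tag{5.1}
$$
We first prove that the transition at this time is sharp, and then estimate $I(t)$.

We start with the Fisher informations $J_y=\mathbb E|\nabla_y\log K_t|^2$ and $J_x=\mathbb E|\nabla_x\log K_t|^2$. In Lemma 2, the endpoint values $(\nu(0),\nu(t))=(0,1)$ give $e\cdot\nabla_y\log K_t=-\mathbb E[N_e\mid Z(0),Z(t)]$. The values $(1,0)$ give the same formula for $e\cdot\nabla_x\log K_t$. Summing over an orthonormal basis, we bound each of $J_y$ and $J_x$ by
$$
\frac1{\sigma_W^2}\int_0^t\mathbb E\big\|(\nu'+\beta\nu)\mathrm{Id}-\nu\nabla G\big\|_{\rm HS}^2\,dr, \tag{5.2}
$$
for any $\nu$ with the corresponding endpoints. Since $\nabla\log p_t=\mathbb E[\nabla_y\log K_t\mid Z(t)]$, the choice $\nu(r)=r/t$ yields
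$$
\mathcal F=J_y-\mathbb E|\nabla\log p_t|^2\le\frac{D(1+2\beta t)^2}{\sigma_W^2t}. \tag{5.3}
$$

Let $h$ and $J$ denote differential entropy and Fisher information. For $t>0$, both $p_t$ and $K_t(\cdot|x)$ obey the de Bruijn identity for the Fokker–Planck equation (see e.g. [14]),
$$
h'=\mathbb E\operatorname{div}b+\tfrac12\sigma_W^2J. \tag{5.4}
$$
Subtracting the two gives $I'=-\frac12\sigma_W^2\mathcal F$. Lemma 1 gives $I\le\frac12c_*\mathcal F$, and therefore
$$
I'\le-2\gamma I. \tag{5.5}
$$

By (5.4), $h(Z(t))\ge\frac D2\log(2\pi e\sigma^2)-2\beta Dt$. Lemma 1 with $\sigma=0$ bounds the conditional covariance of $Z(t)$ by $\sigma_W^2t\,\mathrm{Id}$, so
$$
h(Z(t)\mid Z(0))\le\tfrac D2\log(2\pi e\sigma_W^2t). \tag{5.6}
$$
Hence $I(t)/D\to\infty$ as $t\to0$, uniformly in $D$ and $G$. Also $I(1)=O(D)$ by (5.3). Together with (5.5), this shows that (5.1) has a unique solution, and that it lies in a compact subinterval of $(0,\infty)$ independent of $D$ and $G$.

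Next we bound the fluctuations of $i_t$ by its dissipation, an idea used by Salez [15] to prove cutoff. Conditionally on $Z(0)$, Lemma 1 gives
$$
\mathbb E\operatorname{Var}(i_t\mid Z(0))\le\big(c_+(t)-\sigma^2e^{2\lambda_+t}\big)\mathcal F .
$$
Since $\nabla_x\log K_t$ has conditional mean zero,
$$
\nabla_x\mathbb E[i_t\mid Z(0)=x]=\mathbb E\big[(\nabla_xZ(t))^\intercal\nabla_yi_t\mid Z(0)=x\big].
$$
The Poincaré inequality for $Z(0)$ then gives $\operatorname{Var}\mathbb E[i_t\mid Z(0)]\le\sigma^2e^{2\lambda_+t}\mathcal F$. Adding the two bounds,
$$
\operatorname{Var}i_t\le c_*\mathcal F(t), \tag{5.7}
$$
which is $O(D)$ near $t_C$.

To pass to the posterior weights, we use the one shot bounds of channel coding [16, 17]. Let $\iota_j=\log[K_t(Z(t)|z_j)/P_t(Z(t))]$, with $Z(0)=z_1$. For every $a>0$,
$$
\mathbb P(\iota_1\ge\log n+a\mid s)-e^{-a}\le\psi_s(t)\le\mathbb P(\iota_1>\log n-a\mid s)+2e^{-a}. \tag{5.8}
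$$
For the lower bound, note that $\mathbb E[e^{\iota_j}\mid s,z_1,Z(t)]=1$ when $j\ne1$. Jensen's inequality then bounds the conditional mean of $w_1$ from below by $e^{\iota_1}/(e^{\iota_1}+n)$.

For the upper bound, consider the law under which $Z(t)\sim P_t$ is independent of the training set. The true law has density $e^{\iota_1}$ with respect to it, and under it $w_1$ has mean $1/n$. Thus $\mathbb E[w_1;\iota_1\le\log n-a]\le e^{-a}$, and conditioning on the label costs a factor $2$.

**Theorem 3.** *Take Gaussian classes, $g<\beta$ and $\alpha>0$, and let $t_C$ solve (5.1) for the class $s$.*

*(a) Along any sequence of couplings of strength $g$ with $D\to\infty$, we have $\psi_s(t)\to1$ if $\sqrt D(t-t_C)\to-\infty$, and $\psi_s(t)\to0$ if $\sqrt D(t-t_C)\to+\infty$.*

*(b) Suppose that $\operatorname{div}G=0$. Put $\omega=\sqrt{\beta^2+g^2}$ and $\chi_0(t)=\dfrac{\sigma^2}{\sigma_W^2}\dfrac{2\beta}{e^{2\beta t}-1}$. For all $D$ and all $t>0$,*
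$$
\frac12\log\Big[(1+\chi_0)\frac{\omega\sinh\beta t}{\beta\sinh\omega t}\Big]\le\frac{I(t)}D\le\frac12\log\Big[1+\frac{\sigma^2}{\sigma_W^2}(\omega\coth\omega t-\beta)\Big]. \tag{5.9}
$$
*Consequently,*
$$
-\frac{g^2t^2}{12}\le\frac{I(t)}D-\frac12\log(1+\chi_0)\le\frac{\sigma^2}{\sigma_W^2}\,\frac{g^2t}{6(1+\chi_0)}, \tag{5.10}
$$
*and as $g\to0$, $t_C$ differs from its uncoupled value by $O(g^2)$, uniformly in $D$ and $G$.*

*Proof.* (a) Since $\psi_s$ is monotone, we may assume that $t-t_C\to0$. By (5.5), $(I(t)-\log n)/\sqrt D$ tends to $+\infty$ in the first case and to $-\infty$ in the second. The difference $\iota_1-i_t=\log(p_t/P_t)$ lies in $[-a,\log2]$ except with probability $e^{-a}$. Take $a=\sqrt D$ in (5.8), and apply Chebyshev's inequality with (5.7).

(b) When $\operatorname{div}G=0$, the cross term in (5.2) vanishes. The integrand is then at most $D(\nu'^2+\omega^2\nu^2+2\beta\nu\nu')$. Choosing $\nu(r)=\sinh\omega r/\sinh\omega t$, and then its time reversal, we obtain
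$$
\sigma_W^2J_y\le D(\omega\coth\omega t+\beta),\qquad \sigma_W^2J_x\le D(\omega\coth\omega t-\beta). \tag{5.11}
$$

We use Stam's inequality [18]: every density on $\mathbb R^D$ with finite entropy and Fisher information satisfies $\mathsf NJ\ge D$, where $\mathsf N=e^{2h/D}/(2\pi e)$. The posterior of $Z(0)$ given $Z(t)$ has mean Fisher information $D/\sigma^2+J_x$. Stam's and Jensen's inequalities therefore give Efroimovich's bound $I\le\frac D2\log(1+\sigma^2J_x/D)$. This is the upper bound in (5.9).

For the lower bound, (5.4) and Stam's inequality give $\mathsf N'\ge-2\beta\mathsf N+\sigma_W^2$ for the law of $Z(t)$. So $h(Z(t))$ is at least its uncoupled value (compare [19]):
$$
h(Z(t))\ge\frac D2\log\Big[2\pi e\,\sigma_W^2e^{-\beta t}\frac{\sinh\beta t}\beta(1+\chi_0)\Big].
$$
By (5.4) and (5.11), the conditional entropy grows at rate at most $\frac D2(\omega\coth\omega t-\beta)$. Integrating, and using (5.6) as $t\to0$, gives
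$$
h(Z(t)\mid Z(0))\le\frac D2\log\Big[2\pi e\,\sigma_W^2e^{-\beta t}\frac{\sinh\omega t}\omega\Big].
$$
Subtracting proves (5.9).

The product formula for $\sinh$ shows that, as functions of $\omega^2$, the quantities $\log(\sinh(\omega t)/\omega)$ and $\omega\coth\omega t$ have derivatives at most $t^2/6$ and $t/3$. This gives (5.10). The last claim follows because the derivative of $\log(1+\chi_0)$ is bounded away from zero on the compact interval containing $t_C$. ∎

The constant $1/12$ in (5.10) is optimal. In the symmetric linear model,
$$
\frac ID=\frac14\sum_\pm\log(1+\chi_\pm),\qquad \chi_\pm=\frac{\sigma^2}{\sigma_W^2}\frac{\lambda_\pm e^{\lambda_\pm t}}{\sinh\lambda_\pm t},
$$
and the middle term of (5.10) equals $-g^2t^2/12+O(t^3)$ as $t\to0$. The rate of volume contraction emphasized in [3] therefore fixes $t_C$ to first order in $g$, but in general not to second order.

For $\alpha=\beta=\sigma^2/\sigma_W^2=1$, the uncoupled collapse time is $0.1362$. Evaluating (5.9) at $g=1$ gives $0.1357\le t_C\le0.1371$ for every cross modal coupling of strength below $\beta$.

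## 6. Discussion and Future Directions

Under (3.1), the linear model of [2] attains the extreme speciation times among all couplings of the same strength. Once $g>\beta/3$, a time dependent linear coupling plus a perturbation of arbitrarily small Lipschitz constant can have a speciation time that is $o(\log D)$. Collapse does not share this sensitivity. The couplings of Theorem 2(a) are linear and divergence free until a time that tends to infinity, so their collapse times are still governed by (5.9).

Three questions remain open. First, the cascade of Appendix A uses a weak interaction within each modality. For strictly cross modal couplings we have located the threshold, but not the full range of speciation times above it. Second, we have not determined whether the variance condition in (3.1) can be relaxed. Third, our results concern exact scores, and the fast couplings are tuned to the data. It would be useful to know whether learned couplings come close to these resonances.

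## Appendix A. Construction of the Resonant Cascade

We prove Theorem 2(a). The set of couplings of strength $g$ is invariant under rotations. We may therefore write $z=(z_1,\dots,z_d)$ with $z_i=(u_i,v_i)$, and assume that within each class the blocks are independent with law $\mathcal N(\pm\eta(0)e_v,\sigma^2I_2)$, where $\eta(0)=|\mu|/\sqrt d$.

By (2.3) and (2.5), a linear coupling attains the limit $1/(\beta-g)$. Fix $0\le\tau<1/(\beta-g)$. We choose an integer $N\ge1$, then a small $\varepsilon>0$, then a large $R\ge1$, and finally let $d\to\infty$. Constants $C_N$ do not depend on $\varepsilon$, $R$ or $d$. Constants $C_R$ may depend on everything except $d$.

**The linear part.** In each block we use a diagonal drift $M(t)z$. Until
$$
t_1=\tau\log|\mu|+\sqrt{\log|\mu|},
$$
we let $v$ relax at rate $\beta-g$ and $u$ at rate $\beta+g$. The block means are $\pm\eta(t)e_v$, with $\eta(t)=\eta(0)e^{-(\beta-g)t}$. Then $\eta(t_1)\to0$, while $\eta(t_1)\sqrt d$ exceeds a positive power of $d$. By (2.3), $t_S\ge t_1$ for large $d$.

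After $t_1$ come stages $j=0,\dots,N$. Let $e_j=e_v$ for even $j$ and $e_j=e_u$ for odd $j$, and write $\partial_j=e_j\cdot\nabla$. In stage $j$, the direction $e_j$ relaxes at rate $4\beta/3$ and the direction $e_{j+1}$ at rate $2\beta/3$. This is the symmetric linear coupling with parameter $(-1)^j\beta/3$. We continue $\eta$ by
$$
\eta'=-\Lambda_j\eta,\qquad \Lambda_j=2^j\cdot\frac{4\beta}3 .
$$
Each stage $j<N$ lasts for time $1/\varepsilon$. Stage $N$ ends at the time $t_2$ when $\eta\sqrt d=\log d$. Thus
$$
t_2\le t_1+\frac N\varepsilon+\frac{\log|\mu|}{\Lambda_N}. \tag{A.1}
$$

Let $\mathcal Lp=\partial_tp+\operatorname{div}(Mz\,p)-\frac12\sigma_W^2\Delta p$ on $\mathbb R^2$. Let $\rho_t$ be the centered Gaussian solution of $\mathcal L\rho=0$ with initial covariance $\sigma^2I_2$. Its two variances stay in a fixed compact subset of $(0,\infty)$. For a vector field $A$, define $\mathcal E[A]$ by
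$$
\eta\rho\,\mathcal E[A]=(\mathcal L-M)(\eta\rho A),
$$
where $\mathcal L$ acts on each component. In stage $j$ this reads
$$
\mathcal E[A]=\partial_tA-(\Lambda_j+M)A+\nabla A\,(Mz-\sigma_W^2\nabla\log\rho)-\tfrac12\sigma_W^2\Delta A. \tag{A.2}
$$
If $e$ is a coordinate vector with $Me=-\kappa e$, then $\mathcal L\partial_e=\partial_e(\mathcal L+\kappa)$. It follows that
$$
\mathcal L\operatorname{div}(\eta\rho A)=\operatorname{div}(\eta\rho\,\mathcal E[A]), \tag{A.3}
$$
and that, for $k\ge1$,
$$
(\mathcal L-M)\big(\eta\,\partial_e^{k-1}\rho\;e\big)=(k\kappa-\Lambda_j)\,\eta\,\partial_e^{k-1}\rho\;e .
$$
Define the polynomial vector fields $B_j=\rho^{-1}(\partial_j^{2^j-1}\rho)\,e_j$, so that $B_0=e_0$. The last identity gives the resonance
$$
\mathcal E[B_j]=\mathcal E[B_{j+1}]=0\qquad\text{in stage }j. \tag{A.4}
$$

**A drift for each class.** We use continuous weights $a_0(t),\dots,a_N(t)$. In stage $j<N$, the weight $a_j$ falls linearly from $1$ to $0$, we set $a_{j+1}=1-a_j$, and the other weights vanish. In stage $N$, only $a_N=1$ is nonzero.

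Fix a smooth $\zeta:\mathbb R^2\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Put
$$
A=\zeta(z/R)\sum_{j\ge1}a_jB_j,\qquad p_t^\pm(z)=\rho_t(z\mp\eta a_0e_0)\mp\eta\operatorname{div}(\rho_tA).
$$
Since $A$ has compact support and $\eta\to0$, these are positive probability densities for large $d$. At $t_1$ they are the true block laws. By (A.3) and a direct calculation for the translated Gaussian, $\mathcal Lp^\pm=-\operatorname{div}(p^\pm F^\pm)$, where
$$
F^\pm=\pm\eta\,\frac{a_0'\,\rho_t(z\mp\eta a_0e_0)\,e_0+\rho_t\,\mathcal E[A]}{p_t^\pm}.
$$
This field is constant outside the ball of radius $2R$. On that ball the denominator is bounded below. Hence, uniformly in $z$ and $t$,
$$
|F^\pm|+\|\nabla F^\pm\|\le C_R\eta,\qquad \big|F^\pm\mp\eta(a_0'e_0+\mathcal E[A])\big|\le C_R\eta^2. \tag{A.5}
$$
By uniqueness for the Fokker–Planck equation with Lipschitz drift, the diffusion with drift $Mz+F^\pm$ has marginals $p_t^\pm$.

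On $|z|\le R$, (A.4) shows that $a_0'e_0+\mathcal E[A]$ equals $\varepsilon(B_{j+1}-B_j)$ in stage $j<N$, and vanishes in stage $N$. On $|z|>R$, (A.2) bounds it by a polynomial in $|z|$ that does not depend on $R$. Taking $R$ large and then $d$ large, we obtain
$$
\int|F^\pm|^2p_t^\pm\le(L\varepsilon\eta)^2, \tag{A.6}
$$
with a constant $L$ of the type $C_N$.

**Reading the class from the state.** Let $k_t=-\sum_ja_j\partial_j^{2^j}\rho_t$ and $f_t(z)=\zeta(2z)k_t(z)$. Then $f_t$ is supported in the unit ball, and $|f_t|+|\nabla f_t|\le C_N$. On that ball, $p^+-p^-=2\eta k_t+O(\eta^2)$.

The functions $\rho^{-1}\partial_j^{2^j}\rho$ are polynomials of distinct degrees, so $k_t$ cannot vanish on an open set. The weights and variances range over a compact set. For large $d$, the numbers $S^\pm=\int f_tp_t^\pm$ therefore satisfy
$$
S^+-S^-=2\eta\int\zeta(2z)k_t^2\,dz+O(\eta^2)\ge\eta/C_N .
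$$
On $\mathbb R^D$, let $S(z)=d^{-1}\sum_if_t(z_i)$, and let $\ell(z)$ be the nearest point of $[0,1]$ to
$$
3\,\frac{S(z)-S^-}{S^+-S^-}-1 .
$$
Then $\operatorname{Lip}\ell\le C_N/(\eta\sqrt d)$.

**One drift for both classes.** Let $\mathbf F^\pm(z)=(F^\pm(z_i))_{i\le d}$. Let $\Pi$ be the Euclidean projection onto the centered ball of radius $2L\varepsilon\eta\sqrt d$. On $[t_1,t_2]$ we add to the linear drift the field
$$
\widetilde G=\ell\,\Pi\mathbf F^++(1-\ell)\,\Pi\mathbf F^- .
$$
Since $\Pi$ is a contraction,
$$
\operatorname{Lip}\widetilde G\le C_R\eta+4L\varepsilon\eta\sqrt d\,\operatorname{Lip}\ell\le C_R\eta+C_N\varepsilon .
$$
Choose $\varepsilon$ so that $C_N\varepsilon<(g-\beta/3)/2$. The full coupling then has Lipschitz constant at most $g$ for large $d$. To make it smooth, we mollify $\widetilde G$ at scale $1/d$. This preserves the Lipschitz bound and changes the field by at most $g/d$.

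We compare the resulting process in class $\pm$ with the reference process whose blocks are independent and have drift $Mz+F^\pm$. Before mollification, $\widetilde G=\mathbf F^\pm$ whenever
$$
|S-S^\pm|\le\tfrac13(S^+-S^-)\qquad\text{and}\qquad|\mathbf F^\pm|\le2L\varepsilon\eta\sqrt d .
$$
Recall that $\eta^2d\ge\log^2d$ on $[t_1,t_2]$. By (A.5), (A.6) and Hoeffding's inequality, the reference process violates these conditions at any given time with probability at most $3e^{-(\log d)^2/C_R}$. By Girsanov's theorem, the relative entropy of the reference path law with respect to the true one is at most
$$
C_R(t_2-t_1)\big(d\,e^{-(\log d)^2/C_R}+d^{-2}\big)\longrightarrow0 .
$$
Thus $P_{t_2}^\pm$ is within $o(1)$ of $(p_{t_2}^\pm)^{\otimes d}$ in total variation.

**Conclusion.** After $t_2$ we set $G=0$, and let $p^\pm$ and $\rho$ evolve under the uncoupled equation. We have $\chi^2(p_{t_2}^\pm\|\rho_{t_2})\le C_R\eta(t_2)^2$. Applying (2.2) to the density ratio gives
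$$
\mathrm{KL}\big((p_t^\pm)^{\otimes d}\,\|\,\rho_t^{\otimes d}\big)\le d\,\chi^2(p_t^\pm\|\rho_t)\le C_R(\log d)^2e^{-2\gamma(t-t_2)} .
$$
At $t=t_2+2\gamma^{-1}\log\log d$ this tends to zero. By Pinsker's inequality, so does $\mathrm{TV}(P_t^+,P_t^-)$. With (A.1), we conclude that
$$
\tau\le\liminf\frac{t_S}{\log|\mu|}\le\limsup\frac{t_S}{\log|\mu|}\le\tau+\frac1{\Lambda_N}.
$$
Letting $N$ grow sufficiently slowly with $d$ gives the limit $\tau$. ∎

## Appendix B. An Explicit Cross Modal Coupling Above the Threshold

We prove Theorem 2(b). After applying the same rotation to both modalities, we may assume that each coordinate pair has mean $\pm\eta(0)e_v$, as in Appendix A. On each pair we use
$$
G(x,y)=\Big(\tfrac\beta3y-\varepsilon\cos(\sqrt2y),\;\tfrac\beta3x+\varepsilon\cos(\sqrt2x)\Big).
$$
This coupling is cross modal, and its strength $\beta/3+\sqrt2\varepsilon$ is at most $g$ for small $\varepsilon$. In the coordinates $(u,v)$ the generator is $L_0+\varepsilon B$, where $L_0$ is the OU generator with rates $2\beta/3$ and $4\beta/3$, and
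$$
B=-\sqrt2\,(\sin u\sin v\,\partial_u+\cos u\cos v\,\partial_v).
$$

Let $\pi$ be the stationary Gaussian of $L_0$, with variances $q_u$ and $q_v$. We first run the process with $\varepsilon=0$ for a fixed time, until both variances are less than twice their stationary values. At that time $f=(p^+-p^-)/\pi$ belongs to $L^2(\pi)$, where $p^\pm$ are the block densities. It is even in $u$, and satisfies $(f,1)_\pi=0$ and $(f,v)_\pi>0$. We then switch on $\varepsilon$ and restart the clock.

Both $L_0$ and $B$ preserve the functions that are even in $u$. On this subspace, $L_0$ has spectrum $\{0,-4\beta/3,-8\beta/3,\dots\}$. The eigenspace of $-4\beta/3$ is spanned by the orthogonal functions $h_1=v$ and $h_2=u^2-q_u$. Gaussian integration gives $(h_1,Bh_1)_\pi=(h_2,Bh_2)_\pi=0$ and
$$
(h_2,Bh_1)_\pi=\sqrt2\,q_u^2\,e^{-(q_u+q_v)/2},\qquad (h_1,Bh_2)_\pi=-2\sqrt2\,q_uq_v\,e^{-(q_u+q_v)/2}.
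$$
These two numbers have opposite signs. The compression of $B$ to the eigenspace therefore has eigenvalues $\pm i\vartheta$ with $\vartheta>0$.

Since $\|B\varphi\|^2\le C(\varphi,-L_0\varphi)_\pi$, the operator $B$ is $L_0$ bounded with relative bound zero. Analytic perturbation theory [20, Chapters VII and IX] then shows that, for small $\varepsilon>0$, the operator $L_0+\varepsilon B$ generates an analytic semigroup. Its spectrum in $\operatorname{Re}\lambda\ge-2\beta$ consists of the simple eigenvalue $0$, with constant eigenfunction, and a conjugate pair $-4\beta/3\pm i\varepsilon\vartheta+o(\varepsilon)$. The spectral projection $\Pi_\varepsilon$ onto this pair converges in norm to the orthogonal projection onto $\operatorname{span}(h_1,h_2)$.

The difference between the class means of $v$ is thus
$$
(f,e^{t(L_0+\varepsilon B)}v)_\pi=(f,e^{t(L_0+\varepsilon B)}\Pi_\varepsilon v)_\pi+O(e^{-2\beta t}).
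$$
The first term on the right is a damped sinusoid with decay rate less than $2\beta$. It is nonzero for small $\varepsilon$, because $(f,\Pi_\varepsilon v)_\pi\to(f,v)_\pi>0$. So the difference changes sign, and it vanishes at a time $T$ that does not depend on $d$. The mean of $u$ is zero in both classes by symmetry. The two classes therefore have the same mean at time $T$, and from then on we set $G=0$.

It remains to show that equal means double the decay rate, as predicted in [5]. After a common translation, the two block laws at time $T$ are centered. They have Gaussian tails, because the nonlinear term is bounded. Let $\delta$ be their difference. After a further time $r\ge1$, put
$$
a=e^{-\beta r},\qquad q=\frac{\sigma_W^2(1-a^2)}{2\beta},\qquad \rho=\mathcal N(0,qI_2).
$$
Jensen's inequality gives $p^-\ge\rho/C$. Hence, for large $r$,
$$
\chi^2(p^+\|p^-)\le C\int\frac{(p^+-p^-)^2}{\rho}=C\iint e^{a^2z\cdot z'/q}\,\delta(dz)\,\delta(dz')=O(a^4).
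$$
The terms of order $1$ and $a^2$ vanish because $\delta$ has zero mass and zero mean, and the Gaussian tails control the remainder. For $d$ independent blocks, the relative entropy is therefore $O(de^{-4\beta r})$. Pinsker's inequality gives
$$
t_S\le\frac{\log d}{4\beta}+O(1)=\frac{\log|\mu|}{2\beta}+O(1).\qquad∎
$$
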